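# Fractal optimal maps for repulsive costs: a proof by rescaling

Claude

*Autonomous unpublished manuscript*

**Contents.** Introduction · 1. Why does self-similarity determine the derivative? · 2. Multi-marginal OT with a convex function of the sum · 3. Conclusion · References

**Abstract.** Di Marino, Gerolin and Nenna proved that multi-marginal transport with uniform marginals on a cube, and a convex function of the sum as cost, has a cyclical optimal map which is self-similar and nowhere differentiable. We give a shorter proof, in which one scaling identity yields the marginal constraint, the fixed point property and the lack of differentiability.

## Introduction

The purpose of this note is to simplify the proof that fractal minimizers occur in multi-marginal optimal transport. Let $\mu$ be the Lebesgue measure on $Q=[0,1]^d$, and let $\Pi_N(\mu)$ be the set of probability measures on $Q^N$ whose $N$ marginals equal $\mu$. We compare the problem

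$$
(\mathcal{MK})\qquad \min\Big\{\int c\,d\gamma\ :\ \gamma\in\Pi_N(\mu)\Big\}
$$

with its cyclical Monge version, posed over Borel maps $T:Q\to Q$,

$$
(\mathcal M_{cycl})\qquad \min\Big\{\int c\big(x,T(x),\dots,T^{(N-1)}(x)\big)\,d\mu\ :\ T_\sharp\mu=\mu,\ T^{(N)}=\mathrm{Id}\Big\},
$$

where $T^{(j)}$ is the $j$-th iterate. Our costs have the form

$$
c(x_1,\dots,x_N)=h(x_1+\dots+x_N),\qquad h:\mathbb R^d\to\mathbb R\ \text{ convex}.
$$

The choice $h=|\cdot|^2$ is equivalent to the repulsive harmonic cost, a model for the Coulomb cost of Density Functional Theory [3, 4].

Di Marino, Gerolin and Nenna [7, Theorem 4.6] showed that both problems are solved by a self-similar, nowhere differentiable map, which adds $1$ modulo $N$ to every base-$N$ digit. Theirs is the only proof of the whole statement that we know. Gerolin, Kausamo and Rajala [9] recall the construction and show that other absolutely continuous marginals may admit no optimal map.

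Parts of the picture also appear outside transport theory. Uniform random variables with constant sum were constructed by Gaffke and Rüschendorf [8], and fractal constructions were given by Gerow and Holbrook [10]; see also [5]. Goda [11] uses digit shifts for antithetic sampling. Serbenyuk [13, Theorems 3 and 7] treats the nowhere differentiability of maps that permute ternary digits. His argument computes jumps at ternary rationals and varies a recurring digit at the other points.

### Organization of this note

Section 1 contains the notation and a rescaling lemma. Section 2 proves the theorem and applies it to the repulsive harmonic cost. The proof uses only Jensen's inequality, basic facts on base-$N$ expansions, and the fact that two probability measures agreeing on a generating $\pi$-system are equal.

### What is new?

The digit shift, its constant orbit sum, the use of Jensen's inequality and the transformation $\mathcal F$ below all come from [7]. What changes is the verification. In [7], measure preservation, non-differentiability and self-similarity have three separate arguments. Here all three follow from identity (2.2).

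(i) *No approximating maps.* In [7], measure preservation is obtained by composing piecewise translations, one per digit, and passing to a uniform limit. Identity (2.2) says directly that $T$ permutes the subcubes of each generation.

(ii) *No analysis of the digits of the base point.* The proofs of non-differentiability in [7, 13] select a subsequence of digits of the given point and distinguish cases. We show that a differential at any single point would make the digit permutation affine. For $N\ge3$, this also applies to every modification of $T$ on a null set.

(iii) *No ambiguous expansions.* We shift digits only at points with irrational coordinates. As a result, $T^{(N)}(x)=x$ holds at every point (compare Remark 2.3).

The tools are classical, and we claim only this way of applying them. Rescaling the $N$-adic intervals around a point is used in Billingsley's treatment of van der Waerden's function [2]. That self-similarity obstructs tangents is a familiar principle of fractal geometry [1, 12], and testing digit shifts on subcubes is standard in quasi-Monte Carlo theory [6]. Finally, [7, Remark 4.7] suggests, without details, another route through self-similarity, namely a contraction on measure-preserving bijections.

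## 1. Why does self-similarity determine the derivative?

### 1.1. Digits and subcubes

Fix $N\ge2$ and $d\ge1$, and put $e=(1,\dots,1)$. A *digit* is an element of $D=\{0,\dots,N-1\}^d$. Let $\sigma:D\to D$ add $1$ modulo $N$ to each coordinate. For a word $w=a_1\dots a_k$ of length $|w|=k\ge 0$, set $\sigma w=\sigma(a_1)\dots\sigma(a_k)$ and

$$
\varphi_w(y)=\frac{a_1}{N}+\dots+\frac{a_k}{N^k}+\frac{y}{N^k},\qquad y\in Q .
$$

Thus $\varphi_w$ writes $w$ in front of the expansion of $y$. For each $k$, the cubes $\varphi_w(Q)$ with $|w|=k$ cover $Q$.

The self-similar transformation $\mathcal F$ of $L^\infty(Q;Q)$ is defined by

$$
(\mathcal Fg)(\varphi_a(y))=\varphi_{\sigma(a)}(g(y)),\qquad a\in D,\ \ y\in(0,1)^d. \tag{1.1}
$$

The graph of $\mathcal Fg$ consists of $N^d$ copies of the graph of $g$, each scaled by $1/N$. The transformation is affine, which is the sense in which it is called linear in [7].

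### 1.2. The rescaling lemma

If a chord of a graph reappears in every subcube, then a differential at any point must agree with that chord. At boundary points, differentiability is understood relative to $Q$.

**Lemma 1.1.** *Let $G:Q\to\mathbb R^d$ and $y,z\in Q$ satisfy*

$$
G(\varphi_w(y))-G(\varphi_w(z))=N^{-|w|}\big(G(y)-G(z)\big)\quad\text{for every word }w. \tag{1.2}
$$

*If $G$ has differential $L$ at some point $x\in Q$, then $G(y)-G(z)=L(y-z)$.*

*Proof.* For each $k$, choose $w$ of length $k$ with $x\in\varphi_w(Q)$. The points $\varphi_w(y)$ and $\varphi_w(z)$ lie within $\sqrt d\,N^{-k}$ of $x$ and differ by $N^{-k}(y-z)$. Hence the left side of (1.2) equals $N^{-k}L(y-z)+o(N^{-k})$. Multiply by $N^k$ and let $k\to\infty$. ∎

## 2. Multi-marginal OT with a convex function of the sum

**Theorem 2.1** (Di Marino–Gerolin–Nenna, [7]). *Let $N\ge2$ and $d\ge1$. There is a Borel map $T:Q\to Q$, with $T_\sharp\mu=\mu$ and $T^{(N)}(x)=x$ for every $x\in Q$, such that:*

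(a) *for every convex $h:\mathbb R^d\to\mathbb R$, the map $T$ solves $(\mathcal M_{cycl})$, and $\min(\mathcal{MK})=\min(\mathcal M_{cycl})=h(\tfrac N2e)$;*

(b) *$T$ is the unique fixed point of $\mathcal F$ in $L^\infty(Q;Q)$;*

(c) *$T$ is differentiable at no point of $Q$.*

*Proof.* Let $X$ be the set of points of $Q$ whose coordinates are all irrational, so that $\mu(X)=1$. Each $x\in X$ has a unique expansion $x=\sum_{k\ge1}a_kN^{-k}$ with $a_k\in D$. Define

$$
T(x)=\sum_{k\ge1}\sigma(a_k)N^{-k}\quad\text{on }X,\qquad T(x)=x\quad\text{on }Q\setminus X .
$$

A number is irrational exactly when its expansion is not eventually periodic, and relabelling the digits preserves this property. So $T$ maps $X$ into $X$, and $T^{(j)}$ applies $\sigma^j$ to each digit. In particular $T^{(N)}=\mathrm{Id}$ and $T(X)=X$.

Along an orbit of $\sigma$, each coordinate takes each of the values $0,\dots,N-1$ once. Therefore

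$$
\sum_{j=0}^{N-1}T^{(j)}(x)=\frac{N(N-1)}2\sum_{k\ge1}N^{-k}\,e=\frac N2\,e,\qquad x\in X. \tag{2.1}
$$

Since $T$ acts digit by digit, we also have

$$
\boxed{\,T(\varphi_w(y))=\varphi_{\sigma w}(T(y))\,}\qquad\text{for every word $w$ and every }y\in X. \tag{2.2}
$$

By (2.2), the preimage under the bijection $T$ of the cell $\varphi_{\sigma w}(X)$ is the cell $\varphi_w(X)$, which has the same measure. Any two cells are nested or disjoint, and every relatively open subset of $X$ is a countable union of cells. Hence $T$ is Borel and $T_\sharp\mu=\mu$.

(a) Under any $\gamma\in\Pi_N(\mu)$, the sum $x_1+\dots+x_N$ has mean $\frac N2e$. Jensen's inequality gives $\int c\,d\gamma\ge h(\frac N2e)$. Every competitor in $(\mathcal M_{cycl})$ induces a plan in $\Pi_N(\mu)$ with the same cost, and by (2.1) the plan induced by $T$ attains the bound.

(b) For words of length one, (2.2) says that $\mathcal FT=T$ almost everywhere. If also $\mathcal Fg=g$, then (1.1) gives $\|g-T\|_\infty=\frac1N\|g-T\|_\infty$, so $g=T$ in $L^\infty$.

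(c) Suppose that $T$ has differential $L$ at some point. By (2.2), Lemma 1.1 applies to $T$ and any pair $y,z\in X$. Fix $v\in X$ and take $y=\varphi_a(v)$, $z=\varphi_0(v)$. Then $y-z=a/N$ and $T(y)-T(z)=(\sigma(a)-\sigma(0))/N$, so

$$
La=\sigma(a)-\sigma(0)\qquad\text{for every }a\in D. \tag{2.3}
$$

The digit $a=(N-1)e$ gives $Le=-e/(N-1)$. If $N\ge3$, the digit $a=e$ gives $Le=e$, a contradiction. If $N=2$, we get $Le=e$ instead from Lemma 1.1 with $y=e$ and $z=0$, because $T$ fixes the rational points $\varphi_w(e)$ and $\varphi_w(0)$. ∎

**Remark 2.2** (Null sets). For $N\ge3$, *every* map $G:Q\to\mathbb R^d$ equal to $T$ almost everywhere is nowhere differentiable. Indeed, choose $v\in X$ outside the null set $\bigcup_w\varphi_w^{-1}(\{G\ne T\})$. Then $G=T$ at all the points $\varphi_w(v)$. Lemma 1.1 therefore applies to $G$ and the pairs $\varphi_a(v),\varphi_0(v)$, and a differential of $G$ at any point would again give (2.3).

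For $N=2$, our map equals $e-x$ on $X$, so (c) depends on the chosen representative. This is unavoidable: when $h$ is strictly convex, equality in Jensen's inequality forces every optimal map to equal $e-x$ almost everywhere. The discussion of irregularity in [7] accordingly concerns $N\ge3$.

**Remark 2.3** (Rational points). Suppose that one shifts digits at all points, using expansions that do not end in a string of $(N-1)$'s. Then $T^{(N)}=\mathrm{Id}$ can fail on a null set. For $N=3$ and $d=1$, the points $\frac16=(0.0111\ldots)_3$ and $\frac23=(0.2000\ldots)_3$ are exchanged, so they have period two. Working on $X$ avoids this and does not change the transport plan.

**Corollary 2.4** ([7, Corollary 4.8]). *For the repulsive harmonic cost $c_w=-\sum_{i<j}|x_i-x_j|^2$, the map $T$ of Theorem 2.1 is an optimal cyclical map, and both minima equal $-dN^2/12$.*

*Proof.* We have $c_w=|x_1+\dots+x_N|^2-N\sum_i|x_i|^2$, and $N\sum_i|x_i|^2$ has integral $dN^2/3$ under every plan in $\Pi_N(\mu)$. By Theorem 2.1 with $h=|\cdot|^2$, the map $T$ is optimal, with cost $dN^2/4-dN^2/3$. ∎

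## 3. Conclusion

Each part of the theorem reduces to a property of the finite permutation $\sigma$. The map $T$ preserves $\mu$ because $\sigma$ is a bijection. It is cyclical and optimal because $\sigma$ has order $N$ and constant orbit sums. For $N\ge3$, it is nowhere differentiable because $\sigma$ is not affine. The argument relies on the self-similarity of $\mu$, and does not address the question raised in [7] of cyclical optimal maps for other marginals that admit a plan with constant sum.
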